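\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\E}{E}

\title{A short derivation of the attractor of clustered Archimax copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustered Archimax copulas join several Archimax blocks through dependent radial variables, so that the extremes of different blocks may or may not be asymptotically independent. Their extreme-value attractor was identified by Chatelain, Perreault, Foug\`eres and Ne\v{s}lehov\'a. This paper gives a short and elementary proof of that theorem in its full generality. Each cluster is reduced exactly to its radial variable and a single Beta variable, and the clusters whose reciprocal radial variables are light-tailed are adjoined one at a time. Two applications of the dominated convergence theorem then yield the limiting margins and dependence structure together. The same decomposition settles the boundary case of tail index one, which was stated as a conjecture in the original preprint.
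\end{abstract}

\section{Introduction}\label{sec:intro}

Archimax copulas, due to \cite{CFG00} in two dimensions and studied in any dimension by \cite{CFGN14}, describe an extreme-value dependence structure perturbed by one random distortion. To give different groups of variables their own distortions, \cite{CPFN22} introduced clustered Archimax copulas. These are the survival copulas of vectors
\[
\bm X=(R_1\bm S_1,\ldots,R_K\bm S_K),
\]
where each block $R_k\bm S_k$ has an Archimax survival copula and the blocks interact only through $R_1,\ldots,R_K$. Their main result, Theorem~4.1, gives the extreme-value attractor of this model. All references to that work and comparisons with it concern the preprint of October 2022.

The extremes of randomly scaled vectors are commonly studied through the lemma of \cite{Breiman65}, by which the heavier of two independent factors governs the tail of their product. Examples include \cite{BN17} for Liouville copulas and \cite{EOW19} for bivariate scale constructions. In the clustered model, the heavier factor of $1/\bm X$ is $1/R_k$ in some clusters and $1/\bm S_k$ in others, and the distortions of the two kinds of clusters may be dependent.

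\cite{CPFN22} handle this in several stages. They find the attractor of $1/\bm S_k$, obtain the marginal normalizations from two applications of Breiman's lemma, and prove that variables from clusters of different kinds are asymptotically independent. They then expand the exceedance probability by inclusion--exclusion over all sets of coordinates, sort the terms into three families, and sum two of these families back. A generalized dominated convergence theorem, with majorants that vary with the sample size, is needed three times.

The proof given here rests on two observations. First, a weighted maximum of the components of $1/\bm S_k$ is exactly a constant divided by a Beta variable, so that each cluster contributes a single scalar event. Second, the clusters in which $1/\bm S_k$ is the heavier factor can be adjoined one at a time. The clusters already present then enter the calculation only through an indicator that tends to one. No inclusion--exclusion, asymptotic independence lemma or separate study of the margins is required. Breiman's lemma is not used either; the only input from extreme-value theory is the textbook description of Fr\'echet domains of attraction.

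Section~\ref{sec:prelim} recalls that description, and Section~\ref{sec:model} sets out the model. The theorem is stated in Section~\ref{sec:extremal}, and Section~\ref{sec:discussion} relates the argument to earlier work. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:extension}, which is not needed for the theorem, proves Conjecture~C.1 of \cite{CPFN22}.

\section{Preliminaries}\label{sec:prelim}

Operations on vectors are componentwise, $z_+=\max(z,0)$, and a maximum over the empty set is $0$. The survival function of a random variable $Y$ is denoted by $\bar F_Y$. For a positive function $f$, we write $f\in\mathcal R_\alpha$ if $f(tx)/f(t)\to x^\alpha$ as $t\to\infty$ for every $x>0$.

A stable tail dependence function (stdf) on $\mathbb R_+^m$ is a function of the form
\begin{equation}\label{eq:dnorm}
\ell(\bm x)=\E\Bigl(\max_{1\le j\le m}x_jW_j\Bigr),
\end{equation}
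where $W_1,\ldots,W_m$ are nonnegative with mean one. In particular, $\ell$ is continuous and homogeneous of order one.

A random vector $\bm Y$ is in the maximum domain of attraction of a distribution $H$ with nondegenerate margins, written $\bm Y\in\mathcal M(H)$, if $\Pr(\bm Y\le\bm a_n\bm y+\bm c_n)^n\to H(\bm y)$ for all $\bm y$ and some constants $\bm a_n>\bm 0$ and $\bm c_n$. The possible limits are the distributions
\[
H(\bm y)=\exp[-\ell\{-\ln H_1(y_1),\ldots,-\ln H_m(y_m)\}],
\]
where the $H_j$ are univariate extreme-value distributions and $\ell$ is a stdf; see Chapter~5 of \cite{Resnick87}. Taking products of such distributions shows that a sum of stdfs in disjoint groups of variables is a stdf. We only need the case of Fr\'echet margins, $\Phi_\rho(y)=\exp(-y^{-\rho})$ for $y>0$.

\begin{proposition}\label{prop:standard}
Let $\bm Y=(Y_1,\ldots,Y_m)$ be a random vector, $\ell$ a stdf, and $\rho_1,\ldots,\rho_m>0$.
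\begin{itemize}
\item[(i)] $Y_j\in\mathcal M(\Phi_{\rho_j})$ if and only if $\bar F_{Y_j}\in\mathcal R_{-\rho_j}$.
\item[(ii)] One has $Y_j\in\mathcal M(\Phi_{\rho_j})$ for all $j$ and $\bm Y\in\mathcal M(H)$ for some $H$ with stdf $\ell$ if and only if there are positive constants $a_{nj}\to\infty$ such that, for all $\bm x\in(0,\infty)^m$,
\begin{equation}\label{eq:criterion}
\lim_{n\to\infty}n\Pr\bigl(x_j^{1/\rho_j}Y_j>a_{nj}\text{ for some }j\bigr)=\ell(\bm x).
\end{equation}
The margins of $H$ can then be taken to be $\Phi_{\rho_1},\ldots,\Phi_{\rho_m}$.
\end{itemize}
\end{proposition}

Part (i) is Gnedenko's theorem \citep[Proposition~1.11]{Resnick87}, which also provides normalizing constants with $c_{nj}=0$ and $a_{nj}\to\infty$. Part (ii) restates the definition at $y_j=x_j^{-1/\rho_j}$. Indeed, convergence of types \citep[Proposition~0.2]{Resnick87} allows these constants to be used in each margin without changing $\ell$, and $(1-p_n)^n\to e^{-c}$ if and only if $np_n\to c$.

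\section{Model specification and notation}\label{sec:model}

Let $\mathcal G$ be a partition of $\{1,\ldots,d\}$ into $K$ clusters of sizes $d_1,\ldots,d_K\ge2$. A vector $\bm x\in\mathbb R^d$ is split accordingly into blocks $\bm x_k=(x_{k1},\ldots,x_{kd_k})$. The model of \cite{CPFN22} is the following.

\begin{definition}\label{def:model}
Let $\bm R,\bm S_1,\ldots,\bm S_K$ be independent random vectors. Suppose that $\bm R$ has values in $(0,\infty)^K$ and copula $Q$, and that for each $k$ there is a $d_k$-variate stdf $\ell_k$ with
\begin{equation}\label{eq:S}
\Pr(\bm S_k>\bm s)=\{1-\ell_k(\bm s)\}_+^{d_k-1},\qquad \bm s\in\mathbb R_+^{d_k}.
\end{equation}
Put $\psi_k(t)=\E\{(1-t/R_k)_+^{d_k-1}\}$ for $t\ge0$. The survival copula $C_{\mathcal G,\bm\psi,\bm\ell,Q}$ of $\bm X=(R_1\bm S_1,\ldots,R_K\bm S_K)$ is the clustered Archimax copula with generators $\bm\psi=(\psi_1,\ldots,\psi_K)$ and stdfs $\bm\ell=(\ell_1,\ldots,\ell_K)$.
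\end{definition}

The function $\psi_k$ is the Williamson $d_k$-transform of $R_k$. Every $d_k$-monotone Archimedean generator arises in this way from a unique law on $(0,\infty)$ \citep{MN09}, so the model can equally be specified through its generators.

Throughout, $Z_k$ denotes a $\mathrm{Beta}(1,d_k-1)$ variable independent of $\bm R$. Its distribution function
\[
\beta_k(z)=1-(1-z)_+^{d_k-1},\qquad z\ge0,
\]
is concave, vanishes at $0$ and has slope $d_k-1$ there. By \eqref{eq:S}, each $S_{ki}$ has the law of $Z_k$.

\section{Extremal properties}\label{sec:extremal}

As $C_{\mathcal G,\bm\psi,\bm\ell,Q}$ is the copula of $1/\bm X$, its attractor can be read off from that of $1/\bm X$. The two hypotheses are those of \cite{CPFN22}. The first separates the clusters according to the tail of $1/R_k$.

\begin{assumption}\label{ass:margins}
The set $\{1,\ldots,K\}$ splits into two disjoint, possibly empty, sets $\mathcal D_1$ and $\mathcal D_2$ with the following properties.
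\begin{itemize}
\item[(i)] For $k\in\mathcal D_1$, $1/R_k\in\mathcal M(\Phi_{\rho_k})$ with $\rho_k\in(0,1)$.
\item[(ii)] For $k\in\mathcal D_2$, $\E(1/R_k^{1+\epsilon_k})<\infty$ for some $\epsilon_k>0$. In this case we set $\rho_k=1$.
\end{itemize}
\end{assumption}

The second governs the joint extremes of the reciprocal distortions.

\begin{assumption}\label{ass:joint}
The vector $1/\bm R$ is attracted to an extreme-value distribution whose stdf has the representation \eqref{eq:dnorm} with variables $W_1,\ldots,W_K$.
\end{assumption}

\begin{theorem}[\citealp{CPFN22}]\label{thm:main}
Let $\bm X$ be as in Definition~\ref{def:model}, and suppose that Assumptions~\ref{ass:margins} and~\ref{ass:joint} hold. Take $(W_1,\ldots,W_K)$ independent of $(\bm S_1,\ldots,\bm S_K)$, and put $b_k=\E(1/Z_k^{\rho_k})$ for $k\in\mathcal D_1$. Then $1/X_{ki}\in\mathcal M(\Phi_{\rho_k})$ for all $k$ and $i$, and $1/\bm X\in\mathcal M(H)$, where $H$ has margins $H_{ki}=\Phi_{\rho_k}$ and stdf
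\begin{equation}\label{eq:stdf}
\ell_{\mathcal G,\bm\psi,\bm\ell,Q}(\bm x)=\E\Biggl(\max_{\substack{k\in\mathcal D_1\\1\le i\le d_k}}\frac{x_{ki}W_k}{b_kS_{ki}^{\rho_k}}\Biggr)+\sum_{k\in\mathcal D_2}\ell_k(\bm x_k),\qquad \bm x\in\mathbb R_+^d.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:isstdf}
For $k\in\mathcal D_1$, $b_k$ is finite because $\rho_k<1$ and $Z_k$ has a bounded density. The variables $W_k/(b_kS_{ki}^{\rho_k})$ have mean one. The right-hand side of \eqref{eq:stdf} is thus a sum of stdfs in disjoint groups of variables, and hence a stdf.
\end{remark}

\begin{remark}
The proof uses less than is assumed. For $k\in\mathcal D_2$, it only needs $\E(1/R_k)<\infty$, and Assumption~\ref{ass:joint} is only applied to the subvector $(1/R_k)_{k\in\mathcal D_1}$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} is due to \cite{CPFN22}, as is the idea of conditioning on $\bm S_k$ for $k\in\mathcal D_1$ and on $R_k$ for $k\in\mathcal D_2$. The two lemmas in Appendix~\ref{app:proofs} are also familiar. Lemma~\ref{lem:beta} is the weighted-minimum device of \cite{Pickands81}, on which the estimators of \cite{CFN20} for Archimax copulas are built. Lemma~\ref{lem:potter} is a weak form of Potter's bound \citep[Theorem~1.5.6]{BGT87}, and combining such a bound with dominated convergence is a standard way to prove Breiman's lemma. The simplification comes from applying that argument once to the joint event, after the reduction to scalars, and from the disjoint decomposition \eqref{eq:split}, which leaves no cross terms to estimate.

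General theorems on products of independent random vectors include those of \cite{BDM02} and \cite{DM19}. They use one normalization for all coordinates, whereas here each cluster has its own. Moreover, the vector of heavier factors is in general not independent of the vector of lighter ones. Closer to our treatment of $\mathcal D_2$ is the work of \cite{HP26}, who obtain tail copulas of mixture models by passing to the limit under an expectation. Their Remark~3.3 also exploits an indicator that converges almost surely. Their tail scaling condition, however, rules out tail dependence between observed and latent variables, and such dependence is present in the clusters of $\mathcal D_1$.

Products of factors with equal tail indices, which arise in Appendix~\ref{app:extension}, were studied by \cite{EG80}, by \cite{DM19} and, for a common radial variable, in Proposition~6 of \cite{EOW19}. In the present model, the concavity of $\beta_k$ supplies the one additional estimate needed to separate the clusters.

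\appendix

\section{Proofs of Section~\ref{sec:extremal}}\label{app:proofs}

\subsection{Auxiliary results}

The first lemma reduces a cluster to one dimension.

\begin{lemma}\label{lem:beta}
For $\bm u\in(0,\infty)^{d_k}$, the variable $V=\max_i u_i/S_{ki}$ has the law of $\ell_k(\bm u)/Z_k$. Consequently, $t\bar F_V(t)$ is at most $(d_k-1)\ell_k(\bm u)$ for all $t>0$ and tends to this value as $t\to\infty$. In particular, $\E(V^\gamma)<\infty$ for $\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
By \eqref{eq:S} and the homogeneity of $\ell_k$, for $t>0$,
\[
\Pr(V<t)=\Pr(\bm S_k>\bm u/t)=\{1-\ell_k(\bm u)/t\}_+^{d_k-1}=\Pr\{\ell_k(\bm u)/Z_k<t\}.
\]
Thus $\bar F_V(t)=\beta_k\{\ell_k(\bm u)/t\}$, and by concavity, $\beta_k(z)/z\uparrow d_k-1$ as $z\downarrow0$.
\end{proof}

The second lemma provides an integrable majorant for the clusters in $\mathcal D_1$.

\begin{lemma}\label{lem:potter}
Let $\bar F\in\mathcal R_{-\rho}$ be a survival function and $\gamma>\rho>0$. There is a constant $M$ such that $\bar F(t/v)\le M(1+v^\gamma)\bar F(t)$ for all $t,v>0$.
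\end{lemma}

\begin{proof}
Choose $t_0>0$ with $\bar F(t/2)\le2^\gamma\bar F(t)$ for $t\ge t_0$, and let $h=\min\{\bar F,\bar F(t_0)\}$. Since $h$ is constant on $(0,t_0]$ and equals $\bar F$ on $[t_0,\infty)$, we have $h(t/2)\le2^\gamma h(t)$ for all $t>0$. Let $j\ge0$ be the smallest integer with $2^j\ge v$. Then
\[
\bar F(t_0)\bar F(t/v)\le h(t/v)\le h(t/2^j)\le2^{j\gamma}h(t)\le2^\gamma(1+v^\gamma)\bar F(t),
\]
so $M=2^\gamma/\bar F(t_0)$ will do.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Number the clusters so that $\mathcal D_1=\{1,\ldots,K_1\}$, where $0\le K_1\le K$. By the two assumptions, Proposition~\ref{prop:standard}(ii) applies to the subvector $(1/R_k)_{k\in\mathcal D_1}$, with stdf $\E(\max_{k\in\mathcal D_1}x_kW_k)$. Multiply its $k$th normalizing sequence by $b_k^{1/\rho_k}$ and call the result $a_{nk}$. At $x_k=v_k^{\rho_k}/b_k$, relation \eqref{eq:criterion} then reads
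\begin{equation}\label{eq:radial}
f_n(\bm v):=n\Pr(v_k>a_{nk}R_k\text{ for some }k\in\mathcal D_1)\longrightarrow\E\Bigl(\max_{k\in\mathcal D_1}v_k^{\rho_k}W_k/b_k\Bigr)
\end{equation}
for all $\bm v\in(0,\infty)^{K_1}$. For $k\in\mathcal D_2$, let $a_{nk}=n(d_k-1)\E(1/R_k)$. All $K$ sequences tend to infinity.

Fix $\bm x\in(0,\infty)^d$ and define, for $k\in\{1,\ldots,K\}$,
\[
V_k=\max_{1\le i\le d_k}\frac{x_{ki}^{1/\rho_k}}{S_{ki}},\qquad A_{nk}=\{V_k>a_{nk}R_k\},\qquad B_{nk}=A_{n1}\cup\cdots\cup A_{nk},
\]
with $B_{n0}=\emptyset$. Then $B_{nK}$ is the event that $x_{ki}^{1/\rho_k}/X_{ki}>a_{nk}$ for some $k$ and $i$. By Proposition~\ref{prop:standard}(ii) and Remark~\ref{rem:isstdf}, all assertions of the theorem follow if
\begin{equation}\label{eq:split}
n\Pr(B_{nK})=n\Pr(B_{nK_1})+\sum_{k=K_1+1}^{K}n\Pr(A_{nk}\setminus B_{n,k-1})
\end{equation}
converges to the right-hand side of \eqref{eq:stdf}. We show that it does so term by term.

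\medskip
\noindent\emph{The clusters in $\mathcal D_1$.} There is nothing to prove if $K_1=0$. Otherwise, since $\bm R$ is independent of $(V_1,\ldots,V_{K_1})$, we have $n\Pr(B_{nK_1})=\E\{f_n(V_1,\ldots,V_{K_1})\}$. Pick $\gamma$ with $\max_{k\in\mathcal D_1}\rho_k<\gamma<1$. By Proposition~\ref{prop:standard}(i), Lemma~\ref{lem:potter} applies to $\bar F_{1/R_k}$ for each $k\in\mathcal D_1$; let $M$ be the largest of the resulting constants. As $n\bar F_{1/R_k}(a_{nk})\le f_n(1,\ldots,1)$, the union bound gives
\[
f_n(\bm v)\le\sum_{k\in\mathcal D_1}n\bar F_{1/R_k}(a_{nk}/v_k)\le Mf_n(1,\ldots,1)\sum_{k\in\mathcal D_1}(1+v_k^\gamma).
\]
The sequence $f_n(1,\ldots,1)$ is bounded by \eqref{eq:radial}, and $\E(V_k^\gamma)<\infty$ by Lemma~\ref{lem:beta}. Dominated convergence and the independence of $(W_1,\ldots,W_K)$ and $(\bm S_1,\ldots,\bm S_K)$ therefore yield
\begin{equation}\label{eq:D1}
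n\Pr(B_{nK_1})\longrightarrow\E\Bigl(\max_{k\in\mathcal D_1}V_k^{\rho_k}W_k/b_k\Bigr).
\end{equation}
Since $V_k^{\rho_k}=\max_i x_{ki}/S_{ki}^{\rho_k}$, this is the first term of \eqref{eq:stdf}.

\medskip
\noindent\emph{The clusters in $\mathcal D_2$.} Let $k>K_1$. The variable $V_k$ is independent of $(\bm R,V_1,\ldots,V_{k-1})$, and the latter vector determines both $R_k$ and $B_{n,k-1}$. Conditioning on it gives
\[
n\Pr(A_{nk}\setminus B_{n,k-1})=\E\bigl\{n\bar F_{V_k}(a_{nk}R_k)\,\mathbf 1(B_{n,k-1}^c)\bigr\}.
\]
Almost surely, the indicator equals one for all large $n$, because each $V_j/R_j$ is finite and $a_{nj}\to\infty$. By Lemma~\ref{lem:beta}, $n\bar F_{V_k}(a_{nk}R_k)$ is bounded by, and converges to,
\[
\frac{n(d_k-1)\ell_k(\bm x_k)}{a_{nk}R_k}=\frac{\ell_k(\bm x_k)}{R_k\E(1/R_k)}.
\]
This variable does not depend on $n$ and has mean $\ell_k(\bm x_k)$. By dominated convergence, $n\Pr(A_{nk}\setminus B_{n,k-1})\to\ell_k(\bm x_k)$, which is the term of index $k$ in the sum in \eqref{eq:stdf}. \qed

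\section{Extension of Theorem~\ref{thm:main}}\label{app:extension}

Assumption~\ref{ass:margins} leaves out distortions with $1/R_k\in\mathcal M(\Phi_1)$. Conjecture~C.1 of \cite{CPFN22} asserts that Theorem~\ref{thm:main} remains true when clusters with $1/R_k\in\mathcal M(\Phi_1)$ and $\E(1/R_k)=\infty$ are added to $\mathcal D_2$. It is a special case of the following result.

\begin{theorem}\label{thm:ext}
Theorem~\ref{thm:main} remains true if the moment condition in Assumption~\ref{ass:margins}(ii) is replaced by
\begin{equation}\label{eq:RV1}
1-\psi_k(1/\cdot)\in\mathcal R_{-1}.
\end{equation}
Condition \eqref{eq:RV1} holds whenever $\E(1/R_k)<\infty$ or $1/R_k\in\mathcal M(\Phi_1)$.
\end{theorem}

\begin{proof}
For $k\in\mathcal D_2$ and $t>0$, write $q_k(t)=\Pr(R_k<t)$ and
\[
p_k(t)=1-\psi_k(t)=\E\{\beta_k(t/R_k)\}=\Pr(R_kZ_k<t)=\E\{q_k(t/Z_k)\}.
\]
Under \eqref{eq:RV1}, Proposition~\ref{prop:standard} applied to $1/(R_kZ_k)$ provides constants $a_{nk}\to\infty$ such that $np_k(y/a_{nk})\to y$ for all $y>0$. Use these constants for $k\in\mathcal D_2$, and keep the rest of the notation of Section~\ref{app:main}. Relations \eqref{eq:split} and \eqref{eq:D1} are unaffected. By Lemma~\ref{lem:beta}, for $k\in\mathcal D_2$,
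\[
n\Pr(A_{nk})=np_k\{\ell_k(\bm x_k)/a_{nk}\}\longrightarrow\ell_k(\bm x_k).
\]
In particular, $c=\sup_n n\Pr(B_{nK})$ is finite, and it remains to show that $n\Pr(A_{nk}\cap B_{n,k-1})\to0$.

The function $2\beta_k(z)-\beta_k(2z)$ is nonnegative by concavity, and equals one for $z\ge1$. Taking expectations at $z=t/R_k$ gives
\[
q_k(t)\le2p_k(t)-p_k(2t).
\]
Hence $nq_k(y/a_{nk})\to0$ for every $y>0$. On $A_{nk}$, either $R_k<y/a_{nk}$ or $V_k>y$. Since $V_k$ is independent of $B_{n,k-1}$,
\[
n\Pr(A_{nk}\cap B_{n,k-1})\le nq_k(y/a_{nk})+c\Pr(V_k>y).
\]
Letting $n\to\infty$ and then $y\to\infty$ proves the first assertion.

We turn to the second. If $\E(1/R_k)<\infty$, dominated convergence gives $p_k(t)/t\to(d_k-1)\E(1/R_k)$ as $t\downarrow0$, and \eqref{eq:RV1} follows. If $1/R_k\in\mathcal M(\Phi_1)$, then \eqref{eq:RV1} is an instance of the closure theorem of \cite{EG80}, as \cite{CPFN22} observe. A direct argument is as follows. For all $\lambda>0$, $q_k(\lambda t)/q_k(t)\to\lambda$ as $t\downarrow0$, so Fatou's lemma shows that for every $\delta>0$,
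\begin{equation}\label{eq:fatou}
\liminf_{t\downarrow0}\frac{p_k(t)}{q_k(t/\delta)}=\liminf_{t\downarrow0}\E\biggl\{\frac{q_k(t/Z_k)}{q_k(t/\delta)}\biggr\}\ge\E(\delta/Z_k)=\infty.
\end{equation}
Fix $\lambda,\varepsilon>0$. As $\beta_k(\lambda z)/\beta_k(z)\to\lambda$ when $z\downarrow0$, there is a $\delta>0$ such that, for all $z>0$,
\[
|\beta_k(\lambda z)-\lambda\beta_k(z)|\le\varepsilon\beta_k(z)+(1+\lambda)\mathbf 1(z>\delta).
\]
Taking expectations at $z=t/R_k$ and dividing by $p_k(t)$ gives
\[
\biggl|\frac{p_k(\lambda t)}{p_k(t)}-\lambda\biggr|\le\varepsilon+(1+\lambda)\frac{q_k(t/\delta)}{p_k(t)}.
\]
By \eqref{eq:fatou}, the last term vanishes as $t\downarrow0$. Since $\varepsilon$ is arbitrary, \eqref{eq:RV1} holds.
\end{proof}

\end{document}
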